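# Asymptotic sufficiency of local rank statistics in weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Passing to ranks replaces each entry of a data matrix by its rank among all entries. This paper asks how much information survives a more severe reduction, in which each node of a weighted network only sorts its own neighbors. Two entries are compared only when they share a node, so every node may use its own unknown measurement scale. We show that these sorted lists can stand in for the entire matrix. A parameter-free, polynomial-time algorithm turns them into a synthetic matrix whose joint distribution approximates that of the original, up to one common monotone change of scale. The entries are assumed independent, with overlapping distributions. No block structure, low rank, or moments are required.

There are three main results. First, on $n$ nodes, every global ranking compatible with the lists recovers the normalized ranks with root mean squared error $O(1/n)$, although a single list gives only $n^{-1/2}$. Second, the distance between the synthetic and original matrices is governed by an explicit measure of roughness. For blockmodels with blocks of comparable size, the two matrices are asymptotically indistinguishable, mutually contiguous, or asymptotically singular according as this quantity vanishes, stays bounded, or diverges. Third, statistical guarantees transfer from raw data to the lists: all bounded risks in the first regime, and all guarantees holding with probability tending to one in the second. The results also cover rectangular matrices and sparsely observed networks.

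## 1. Introduction and background

Rank transformations protect matrix methods against heavy tails and unknown measurement scales. Cape, Yu and Liao (2024) study spectral clustering of a symmetric matrix $A$ after its entries are replaced by their normalized ranks $\widetilde R_A$. They prove consistency and asymptotic normality in weighted blockmodels. Liao and Cape (2025) sharpen the operator norm bounds and construct distribution-free tests. The first paper leaves open optimal rates, models beyond block structure, rectangular data, approximate ranking, and ordinal information from neighborhood graphs. These questions have a common core: what is lost when a matrix is reduced to comparisons, and which comparisons are needed?

Classical theory gives partial answers when all observations are ranked together. Ranks are asymptotically sufficient against contiguous alternatives (Hájek and Šidák, 1967). They attain optimal Bahadur slopes in two-sample problems (Hájek, 1974), and retain the efficient information in regular transformation models (Bickel and Ritov, 1997). Mao and Wee (2026) show that global ranks retain the optimal power for distinguishing Wishart from Gaussian matrices at the critical dimension. These results concern a test or a finite-dimensional parameter. Recovering latent network structure involves at least $n$ parameters, and the laws for different memberships are typically far from contiguous.

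Global ranking also presupposes a scale shared by all nodes. Often there is none. Respondents in a social network rank their own contacts (Krivitsky and Butts, 2017), and nearest-neighbor graphs record only the order within each row (Baron and Darling, 2019). For comparison data, recovery guarantees are available for particular algorithms in planted models (Ghoshdastidar et al., 2019; Perrot et al., 2020). We know of no earlier result comparing the full statistical experiment generated by these lists with that generated by the weights.

### 1.1 Overview and contributions of this paper

This paper makes that comparison. To illustrate, let $A_{ij}=\theta_{ij}+Z_{ij}$ for $i<j$, with independent standard Cauchy noise and an arbitrary bounded array $\theta$. From the order within each row, Algorithm 2 below produces a matrix whose law is within total variation distance

$$
C\max_i\Big(\frac1n\sum_j\theta_{ij}^2\Big)^{1/2}
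$$

of the law of a fixed monotone transform of $A$. Contiguous alternatives have total squared signal $O(1)$, whereas this bound permits $o(n^2)$. For shifts of constant order, the two laws remain mutually contiguous.

A heuristic calculation suggests the opposite conclusion. One list locates an entry only to within $n^{-1/2}$ on the quantile scale. Inserting such errors into $n^2$ log-likelihood terms of slope $\epsilon$ gives total variance $n\epsilon^2$. This does not vanish at any signal strength where communities can be recovered. The calculation misses that each entry appears in two lists, which forces the scales of all the nodes to agree.

The proof has three steps.

1. An expansion argument makes this agreement quantitative, uniformly over all compatible rankings.
2. Half of the edges are used to construct an estimated scale at every node. These scales are used to evaluate the likelihood of the other half.
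3. The density of each edge is divided between its endpoints by a network flow. The flow is chosen so that errors in individual scales cancel from the total mass of the approximate likelihood.

Several ingredients have precedents. Replacing ranks by fresh order statistics is due to Bell and Doksum (1965). The fronts in step 1 are the consistent cuts of distributed computing (Chandy and Lamport, 1985). For identically distributed weights, the temporal connectivity thresholds of Casteigts et al. (2024) show that chains of local comparisons typically connect entries whose quantiles differ by a large multiple of $(\log n)/n$. Steps 2 and 3 are in the spirit of sample splitting and orthogonalization (Schick, 1986; Chernozhukov et al., 2018). All proofs are in the appendix.

### 1.2 Notation

Entries are indexed by the edges $e=ij$ of a graph with node set $\{1,\dots,n\}$ and edge set $E$, and $N=|E|$. We write $e\ni i$ if $i$ is an endpoint of $e$. Total variation distance is $\mathrm{TV}$, and $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\mathsf h$. Two sequences of laws are mutually contiguous if the same sequences of events have vanishing probability under both.

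Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameters $\gamma,\kappa$ of Definition 1. We assume throughout that $n$ exceeds a constant depending on these parameters.

## 2. Local ranks and regeneration

**Algorithm 1 (Pass to local ranks).**
*Input:* distinct weights $A=(A_e)_{e\in E}$.

1. For each node $i$, list the edges $e\ni i$ in increasing order of $A_e$.

*Output:* the collection $\mathcal L(A)$ of the $n$ lists.

The output is unchanged if each node applies its own strictly increasing transformation to its row. It is equivalent to the collection of directed $k$-nearest-neighbor graphs for all $k$, and it is a function of the global ranks.

Call a bijection $R:E\to\{1,\dots,N\}$ *compatible* if it increases along every list. One compatible ranking can be found in time $O(N)$ by topological sorting.

**Algorithm 2 (Regeneration).**
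*Input:* local ranks $\mathcal L$.

1. Draw $R^*$ uniformly from the compatible rankings.
2. Independently, draw $N$ uniform variables on $[0,1]$ and sort them as $\xi_{(1)}<\dots<\xi_{(N)}$.

*Output:* the weights $U^*_e=\xi_{(R^*_e)}$.

Step 1 samples a linear extension of a partial order. This can be done exactly in expected time $O(N^3\log N)$ (Huber, 2006). Given $\mathcal L$, the output is uniform on $\{x\in[0,1]^E:\mathcal L(x)=\mathcal L\}$, because the compatible rankings divide this set into simplices of equal volume (Stanley, 1986).

## 3. Matrix-valued data with arbitrary latent structure

Let the $A_e$ be independent with continuous distribution functions $F_e$. Put

$$
H=\frac1N\sum_{e\in E}F_e,\qquad U_e=H(A_e).
$$

Almost surely $A_e=H^{-1}(U_e)$ and $\mathcal L(U)=\mathcal L(A)$. Each $U_e$ has a density $f_e$ on $[0,1]$, and

$$
\sum_{e\in E}f_e=N. \tag{1}
$$

**Definition 1 (Data matrices with overlapping distributions).** The data follow the model $\mathcal M(\gamma,\kappa)$, where $0<\gamma,\kappa\le1$, if the following hold.

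- *Expansion.* There is an integer $d$ with $16\gamma^{-1}\log n\le d\le n$ such that all degrees are at most $d$, and at least $\gamma d|S|$ edges leave every node set $S$ with $|S|\le n/2$.
- *Overlap.* $\kappa\le f_e\le1/\kappa$ for every $e$.

A symmetric matrix corresponds to the complete graph, for which we take $d=n$ and $\gamma=1/2$. A rectangular matrix with sides of comparable length corresponds to a complete bipartite graph, with both rows and columns ranked. Overlap restricts the ratios of the entry densities and allows arbitrarily heavy tails.

### 3.1 Roughness on the quantile scale

For $1\le k<d$, let $J_k=[(k-1)/d,(k+1)/d)$. Let $v_e(k)$ be the variance of $f_e$ at a uniform point of the window $J_k$. Define

$$
\rho=\frac nd\sum_{k=1}^{d-1}\max_i\sum_{e\ni i}v_e(k),
\qquad
\bar\rho=\frac2d\sum_{k=1}^{d-1}\sum_{e\in E}v_e(k).
$$

Replacing the maximum over nodes by an average turns $\rho$ into $\bar\rho$, so $\bar\rho\le\rho$. In a blockmodel on the complete graph with smallest block size $n_{\min}$, the inner sum in $\rho$ depends only on the block of $i$. Hence $\rho\le(n/n_{\min})\bar\rho$. For Lipschitz densities,

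$$
\rho\le\frac n{d^2}\max_i\sum_{e\ni i}\operatorname{Lip}(f_e)^2. \tag{2}
$$

### 3.2 An example with linear densities

Suppose half of the edges have density $1+\epsilon(2u-1)$ and half have density $1-\epsilon(2u-1)$, where $0<\epsilon\le1/2$. Then $v_e(k)=4\epsilon^2/(3d^2)$, and

$$
\rho\asymp\bar\rho\asymp n\epsilon^2/d.
$$

On the complete graph, the roughness vanishes exactly when $\epsilon\to0$. On a sparse graph with $\epsilon^2\asymp1/d$, so that each node carries a constant amount of signal, it vanishes exactly when $d/\sqrt n\to\infty$. By Theorem 3, these are the exact conditions for regeneration in total variation.

## 4. Main results

### 4.1 Recovering the global ranks

The first result needs no smoothness.

**Theorem 2 (All compatible rankings are accurate).** Under $\mathcal M(\gamma,\kappa)$,

$$
\mathbb E\max_{R\text{ compatible}}\ \frac1N\sum_{e\in E}\Big(\frac{R_e}{N+1}-U_e\Big)^2\le\frac C{d^2}.
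$$

On the complete graph, this is the order of the error of the true global ranks for identically distributed entries. Since the true ranking is compatible, any topological sort yields a matrix within Frobenius distance $O_{\mathbb P}(1)$ of $\widetilde R_A$. In blockmodels with a spectral gap of order $n$, the Davis–Kahan theorem then shows that the two spectral embeddings differ by $O_{\mathbb P}(1/n)$ after rotation.

### 4.2 Regenerating the data matrix

Let $P$ be the law of $U$. Let $Q$ be the law of the output of Algorithm 2 with input $\mathcal L(A)$.

**Theorem 3 (Regeneration from local ranks).** Under $\mathcal M(\gamma,\kappa)$, the following hold.

(a) The Hellinger distance satisfies

$$
c\min\{1,\bar\rho\}\le\mathsf h^2(P,Q)\le C\rho.
$$

(b) For every $t\ge1$,

$$
P\Big\{\Big|\log\frac{dQ}{dP}\Big|>t\Big\}+Q\Big\{\Big|\log\frac{dQ}{dP}\Big|>t\Big\}\le\frac{C(1+\rho)}t.
$$

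In particular, $P$ and $Q$ are mutually contiguous if $\rho=O(1)$.

(c) If $\bar\rho\to\infty$, then $\mathrm{TV}(P,Q)\to1$.

The lower bound in (a), and statement (c), remain valid when $Q$ is replaced by any law on $[0,1]^E$ whose density is a function of the local ranks.

### 4.3 Transferring statistical guarantees

Put $A^*_e=H^{-1}(U^*_e)$.

**Corollary 4 (Sufficiency and transfer).** Assume $\mathcal M(\gamma,\kappa)$, and let $\delta$ be any procedure, possibly randomized, that takes a data matrix as input.

(a) For every loss with values in $[0,1]$, the risks of $\delta(A)$ and $\delta(A^*)$ differ by at most $C\sqrt\rho$.

(b) If $\rho=O(1)$, then a statement about $\delta(A)$ holds with probability tending to one if and only if the same statement about $\delta(A^*)$ does.

(c) Consider statistical models contained in $\mathcal M(\gamma,\kappa)$ in which $H$ does not depend on the parameter and $\rho\to0$ uniformly. The local ranks are asymptotically sufficient, and observing them is asymptotically equivalent, in Le Cam's sense, to observing $A$.

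The transfer preserves polynomial running time, given the ability to evaluate $H^{-1}$.

**Remark 5 (Knowledge of $H$).** Algorithm 2 does not use $H$. It is needed only to restore the original units. A procedure based on global ranks can be applied directly to $U^*$. So can a procedure for a nonparametric blockmodel on $[0,1]$, since $U$ has the same memberships as $A$ and the same divergences between its block distributions.

## 5. Examples

Throughout this section the graph is complete.

### 5.1 Heterogeneous heavy-tailed data

**Proposition 6.** Let $A_e$ be Cauchy with location and log-scale given by the two coordinates of $\theta_e$. Alternatively, let $A_e$ be standard logistic shifted by $\theta_e$. If $\max_e|\theta_e|\le b$, then the overlap condition holds and

$$
\rho\le C\max_i\frac1n\sum_j|\theta_{ij}|^2,
$$

where $\kappa$ and $C$ depend only on $b$.

The array $\theta$ is arbitrary. It may describe blocks, mixed memberships, latent positions, or node effects. In all these cases Corollary 4(b) applies at constant signal strength. For a planted submatrix on $o(n)$ nodes with bounded signal, $\rho\to0$.

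### 5.2 Gaussian noise

**Proposition 7.** Let $A_e\sim\mathsf{Normal}(\theta_e,1)$ with $|\theta_e|\le b\le(\log n)^{-1/2}$. Then

$$
\mathrm{TV}(P,Q)\le C\sqrt{nb^2/\log n}+2/n
$$

for an absolute constant $C$. If $nb^2=O(\log n)$, then $P$ and $Q$ are mutually contiguous.

For example, take $\theta_{ij}=bz_iz_j$ with $b$ known and $z\in\{-1,1\}^n$ balanced. Then $H$ does not depend on $z$. When $nb^2$ is constant, the asymptotic optimal risk for every bounded loss is the same from the lists as from $A$.

When $nb^2=a\log n$ with $a>2$, the signs of the leading eigenvector of $A$ recover $\pm z$ with probability tending to one, and the constant 2 is optimal (Abbe et al., 2020). By contiguity, the leading eigenvector of $A^*$ attains the same threshold.

### 5.3 Nonparametric blockmodels

Suppose $f_e=1+\epsilon\phi_e$, where $0<\epsilon\le1/2$, $|\phi_e|\le1$, and $|\phi_e(u)-\phi_e(u')|\le|u-u'|^\alpha$ for some $0<\alpha\le1$. Then $\rho\le4\epsilon^2n^{2-2\alpha}$.

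If $\alpha>1/2$, this vanishes throughout the range $\epsilon^2=O((\log n)/n)$, which contains the scales of weak and exact recovery. By Remark 5, guarantees for adaptive estimators such as that of Xu, Jog and Loh (2020) carry over to the lists whenever their hypotheses hold for $U$.

The exponent cannot be lowered. For $\phi_e(u)=\pm cn^{-\alpha}\sin(2\pi nu)$, with equally many signs of each kind, $\bar\rho\asymp\epsilon^2n^{2-2\alpha}$.

## 6. Discussion

### 6.1 The role of overlap

Some overlap is necessary. Suppose there are two blocks and all within-block weights exceed all between-block weights. Then no chain of local comparisons relates an edge inside one block to an edge inside the other, and Theorem 2 fails. Proposition 7 shows that the condition can be relaxed on sets of negligible probability. Gaussian shifts of constant size and distributions with different supports are not covered.

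### 6.2 Scope of the lower bounds

The lower bounds rule out approximating $P$ by any law whose likelihood ratio against uniform weights depends only on the lists. They do not say that the lists are inferior for every particular task. For instance, labels may be exactly recoverable from the lists even when $\bar\rho\to\infty$. The upper and lower bounds can also differ when a few nodes account for most of the roughness. We do not know whether $\bar\rho$ can replace $\rho$ in general.

### 6.3 Latent geometry

The results apply conditionally on latent variables, so they include similarities equal to a function of latent positions plus independent noise, under the stated conditions. They do not cover noiseless Euclidean distances, which violate overlap.

## 7. Conclusion

For the models considered here, comparisons within rows retain the statistical content of a weighted network. Because each entry belongs to two lists, the nodes' separate scales can be aligned as accurately, up to a constant, as a global ranking of a dense network allows. Questions about optimal rates and richer latent structure for rank-transformed matrices thereby reduce to the corresponding questions for raw data. It remains open whether regeneration can be carried out in time nearly linear in $N$.

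## Appendix A

All values $U_e$ are almost surely distinct and lie in $(0,1)$. We work on this event.

### A.1 Proofs: accuracy of compatible rankings

Put $\gamma'=\gamma/4$. Call $E'\subseteq E$ *expanding* if at least $\gamma'd|S|$ of its edges leave every node set $S$ with $|S|\le n/2$. Then $N'=|E'|\asymp nd$. The function

$$
H_{E'}(u)=\frac1{N'}\sum_{e\in E'}\int_0^uf_e
$$

has slope at least $\kappa$. By (1), $H_E(u)=u$.

Call $I\subseteq E'$ *initial* if, at every node, the edges of $I$ form an initial segment of the list restricted to $E'$. Define its *front* and its *level* by

$$
t_i(I)=\min\{U_e:e\in E'\setminus I,\ e\ni i\},\qquad
\tau(I)=H_{E'}^{-1}(|I|/N'),
$$

where $\min\emptyset=1$. For $e\in E'$ and either endpoint $i$ of $e$,

$$
e\in I\iff U_e<t_i(I). \tag{3}
$$

**Lemma 8 (All fronts are flat).** For an expanding set $E'$, the variable

$$
\Xi(E')=\max_{I\text{ initial}}\frac1n\sum_i\big(d\,|t_i(I)-\tau(I)|\big)^4
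$$

satisfies $\mathbb E\,\Xi(E')\le C$.

*Proof.* All edges in this proof belong to $E'$. Write $\ell(s)=1+\log(n/s)$. There are at most $\exp\{s\ell(s)\}$ node sets of size at most $s$, and $s\ell(s)\ge\log n$ for $1\le s\le n$.

**Step 1: two likely events.** For a sufficiently large constant $D$, the following both hold with probability at least $1-n^{-4}$.

(i) Suppose $S\subseteq S'$, $1\le s=|S|\le n/2$, and $|S'\setminus S|\le\gamma's/2$. Then every open subinterval of $[0,1]$ of length at least $D\ell(s)/d$ contains the value of an edge joining $S$ to the complement of $S'$.

(ii) For every set $S$ of size $s\ge1$ and all integers $k\ge0$, $j\ge1$ with $k+j\le d$, at most $Ds\{j+\ell(s)\}$ edges meeting $S$ have values in $[k/d,(k+j)/d]$.

For (i), at least $\gamma'ds/2$ edges join the two sets. The interval contains one of length $D\ell(s)/(2d)$ whose left endpoint is a multiple of $1/d$. All these edges miss a specified such interval with probability at most $\exp\{-\kappa\gamma'Ds\ell(s)/4\}$. For each $s$, there are at most $d\exp\{2s\ell(s)\}$ choices of endpoint and sets. A union bound proves the claim.

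For (ii), the count $X$ is a sum of independent indicators with mean at most $sj/\kappa$. Use $\Pr(X>x)\le\exp(2\mathbb EX-x)$ and a union bound over at most $d^2\exp\{s\ell(s)\}$ choices for each $s$.

**Step 2: concentration about a median.** Assume (i) and (ii). Fix an initial set $I$, write $t_i=t_i(I)$, and let $m$ be a median of the $t_i$. For $u\ge m$, the set $S(u)=\{i:t_i>u\}$ has at most $n/2$ elements.

By (3), if $m\le u<u'$, no edge joining $S(u')$ to the complement of $S(u)$ has its value in $(u,u')$. Therefore (i) gives

$$
|S(u)|>(1+\gamma'/2)|S(u')|
$$

whenever $S(u')$ is nonempty and $u'-u\ge D\ell(|S(u')|)/d$.

Suppose $s=|S(m+\lambda/d)|\ge1$. Descend from $m+\lambda/d$ towards $m$ in steps of length $D\ell(s)/d$. Since $\ell$ is decreasing, the growth inequality applies at every step. There can be at most $C\ell(s)$ steps, so $\lambda\le C\ell(s)^2$. The same argument applies below the median. Hence

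$$
\#\{i:|t_i-m|>\lambda/d\}\le Cn\exp(-c\sqrt\lambda)\qquad(\lambda\ge0). \tag{4}
$$

**Step 3: locating the median.** Let $G_1=\{i:d|t_i-m|\le1\}$. For $\lambda=2,4,8,\dots$, let $G_\lambda=\{i:\lambda/2<d|t_i-m|\le\lambda\}$. Let $\mathcal D$ be the symmetric difference of $I$ and $\{e:U_e<m\}$.

By (3), an edge of $\mathcal D$ meeting $G_\lambda$ satisfies $|U_e-m|\le\lambda/d$. By (ii), (4), and $s\ell(s)\le2\sqrt{ns}$, there are at most $Cn\lambda\exp(-c\sqrt\lambda)$ such edges. Summing over $\lambda$ gives

$$
\sum_{e\in\mathcal D}\big(1+d|U_e-m|\big)\le Cn. \tag{5}
$$

Define

$$
\Xi_0=\frac1n\sup_u\big|\#\{e:U_e<u\}-N'H_{E'}(u)\big|.
$$

After symmetrization and conditioning on the values, the supremum becomes the maximum modulus of a simple random walk. Doob's inequality therefore gives $\mathbb E\,\Xi_0^4\le CN'^2/n^4\le C$.

By (5), $\big||I|-N'H_{E'}(m)\big|\le Cn(1+\Xi_0)$. Thus

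$$
|\tau(I)-m|\le C(1+\Xi_0)/d. \tag{6}
$$

Equations (4) and (6) give $\Xi(E')\le C(1+\Xi_0)^4$ when (i) and (ii) hold. Otherwise, use $\Xi(E')\le d^4\le n^4$. ∎

*Proof of Theorem 2.* Take $E'=E$ and assume (i) and (ii). Fix a compatible $R$, and put $r_e=R_e/(N+1)$. For $u\in[0,1]$, the set $I_u=\{e:r_e<u\}$ is initial, and $|\tau(I_u)-u|\le1/N$. Let $\mathcal D_u$ be its symmetric difference with $\{e:U_e<u\}$. Then

$$
\sum_e(r_e-U_e)^2=2\int_0^1\sum_{e\in\mathcal D_u}|U_e-u|\,du.
$$

Let $m$ and $\mathcal D$ be as in the preceding proof, with $I=I_u$. Each edge of $\mathcal D_u$ lies in $\mathcal D$ or has its value between $m$ and $u$. There are at most $N|m-u|+2n\Xi_0$ edges of the latter kind. By (5) and (6), the integrand is at most

$$
Cn/d+\big(Cn+N|m-u|+2n\Xi_0\big)|m-u|\le C(1+\Xi_0)^2\,n/d.
$$

This bound does not depend on $R$. Divide by $N\asymp nd$ and take expectations. The failure of (i) or (ii) contributes at most $n^{-4}$. ∎

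### A.2 Proofs: an estimated scale at every node

Divide $[0,1]$ into $d$ equal cells. Let $\bar f_e$ be the step function obtained by averaging $f_e$ over each cell. For a step function $g$ on these cells, let $\Delta_kg$ be its jump at $k/d$. Decomposing the variance on $J_k$ into its within-cell and between-cell parts gives

$$
(\Delta_k\bar f_e)^2\le4v_e(k),\qquad
\sum_e\int_0^1(f_e-\bar f_e)^2\le\bar\rho. \tag{7}
$$

**Lemma 9 (Splitting the edges).** There is a deterministic partition $E=E_1\cup E_2$ into expanding sets such that

$$
\sum_k\Big(\sum_{e\in E_a}\Delta_k\bar f_e\Big)^2\le d\bar\rho\qquad(a=1,2). \tag{8}
$$

*Proof.* Assign each edge by a fair coin. By Hoeffding's inequality, the probability that one of the two parts is not expanding is at most

$$
2\sum_{s\ge1}n^s\exp(-\gamma ds/8)\le\frac2{n-1}.
$$

By (1), $\sum_{e\in E}\Delta_k\bar f_e=0$. So the left side of (8) is the same for both parts, and its mean is $\frac14\sum_{k,e}(\Delta_k\bar f_e)^2\le d\bar\rho/2$. Markov's inequality shows that (8) holds with probability at least $1/2$. ∎

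Fix this partition. For $x\in(0,1)^E$ with distinct coordinates, choose a ranking $\pi$ of $E_1$ that increases along every list restricted to $E_1$. Make the choice by a fixed rule that uses only these restricted lists. For a node $i$ and $u\in[0,1]$, put

$$
c_i(u)=H_{E_1}^{-1}\left(\frac{\max\{\pi(e):e\in E_1,\ e\ni i,\ x_e<u\}}{|E_1|}\right),
$$

where $\max\emptyset=0$. These estimated scales have three properties.

- Each $c_i$ is nondecreasing.
- The functions $c_i$ are determined by $(x_e)_{e\in E_1}$.
- For $e\in E_2$ and $e\ni i$, the number $c_i(x_e)$ is determined by $\mathcal L(x)$.

The scales are used only in the proof, so their dependence on the distributions is harmless.

**Lemma 10 (Accuracy under both laws).** Whether $x\sim P$ or $x\sim Q$, for all $u\in[0,1]$ and $\lambda\ge1$,

$$
\mathbb E\,\#\{i:|c_i(u)-u|>\lambda/d\}\le Cn\lambda^{-4}. \tag{9}
$$

Consequently, let $g_1,\dots,g_n$ be deterministic vector-valued step functions with $\|\Delta_kg_i\|\le\alpha_k$ for all $i,k$. Then, under either law,

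$$
\mathbb E\sum_i\int_0^1\|g_i(c_i(u))-g_i(u)\|^2\,du\le C\,\frac nd\sum_k\alpha_k^2. \tag{10}
$$

*Proof.* First take $x=U$. For $w\in[0,1]$, the set $I^w=\{e\in E_1:\pi(e)\le|E_1|H_{E_1}(w)\}$ is initial in $E_1$, and

$$
|\tau(I^w)-w|\le\frac1{\kappa|E_1|}\le\frac1{2d}.
$$

If $c_i(u)>w$, then $t_i(I^w)<u$. If $c_i(u)<w$, then $t_i(I^w)\ge u$. Apply these facts with $w=u+\lambda/d$ and $w=u-\lambda/d$, respectively. When $w\notin[0,1]$, the corresponding inequality for $c_i(u)$ cannot occur. We obtain, simultaneously for all $u$,

$$
\#\{i:|c_i(u)-u|>\lambda/d\}\le32n\,\Xi(E_1)\lambda^{-4}. \tag{11}
$$

Lemma 8 proves (9) under $P$.

Next generate $U^*$ from $\mathcal L(U)$, and write $c_i^*$ for its scales. The two arrays have the same lists, hence the same $\pi$. The set $I^*=\{e\in E:U_e^*<u\}$ is initial in $E$. Let $t_i$ be its front, computed from the original values $U$. By (3),

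$$
c_i^*(u)=c_i(t_i).
$$

The size of $I^*$ is binomial with parameters $N$ and $u$. Thus $\mathbb E\{d(\tau(I^*)-u)\}^4\le Cd^4/N^2\le C$. Lemma 8 holds uniformly over initial sets, so

$$
\mathbb E\,\#\{i:|t_i-u|>\lambda/d\}\le Cn\lambda^{-4}.
$$

For every other node, monotonicity places $c_i(t_i)$ between $c_i(u_-)$ and $c_i(u_+)$, where $u_\pm$ is $u\pm\lambda/d$ truncated to $[0,1]$. Apply (11) at these two points. The expected number of nodes with $|c_i^*(u)-u|>2\lambda/d$ is then at most $Cn\lambda^{-4}$. Adjusting $C$ proves (9) under $Q$.

Finally, if $|c_i(u)-u|\le\lambda/d$, the Cauchy–Schwarz inequality gives

$$
\|g_i(c_i(u))-g_i(u)\|^2\le3\lambda\sum_{k:\,|k/d-u|\le\lambda/d}\alpha_k^2.
$$

For each $u$, group the nodes by the least $\lambda\in\{1,2,4,\dots\}$ for which $|c_i(u)-u|\le\lambda/d$. By (9), the left side of (10) is at most

$$
\sum_\lambda Cn\lambda^{-4}\cdot3\lambda\cdot\frac{2\lambda}d\sum_k\alpha_k^2.
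$$

The sum over $\lambda$ converges. ∎

### A.3 Proofs: a likelihood computable from local ranks

Write

$$
\beta_k^2=\max_i\sum_{e\ni i}v_e(k),\qquad B=\sum_{e\in E_2}\bar f_e,
$$

so that $\rho=(n/d)\sum_k\beta_k^2$. Sums over $j$ below run over the neighbors of $i$ in $E_2$.

We use the following form of the max-flow min-cut theorem (Gale, 1957). Suppose $\sum_ib_i=0$, and for every node set $S$, $|\sum_{i\in S}b_i|$ is at most $\eta$ times the number of edges leaving $S$. Then there are numbers $y_{ij}=-y_{ji}$ on the edges with $|y_{ij}|\le\eta$ and $\sum_jy_{ij}=b_i$.

**Lemma 11 (Dividing each density between its endpoints).** There are deterministic step functions $a_{ij}$ and $a_{ji}$, for $ij\in E_2$, such that:

(a) $a_{ij}+a_{ji}=\bar f_{ij}$;

(b) for every $i$, the function $\sum_ja_{ij}-B/n$ is constant;

(c) $\sum_j(\Delta_ka_{ij})^2\le C\beta_k^2$ for all $i,k$.

*Proof.* Fix $k$ and put

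$$
b_i=\frac12\sum_j\Delta_k\bar f_{ij}-\frac{\Delta_kB}n.
$$

By (7), the first term has modulus at most $\sqrt d\,\beta_k$. The second term is the average of the first over $i$. Hence $\sum_ib_i=0$, and

$$
\Big|\sum_{i\in S}b_i\Big|\le2\sqrt d\,\beta_k\min\{|S|,n-|S|\}.
$$

Since $E_2$ is expanding, there is a flow $y^{(k)}$ on $E_2$ with $\sum_jy^{(k)}_{ij}=b_i$ and $|y^{(k)}_{ij}|\le2\beta_k/(\gamma'\sqrt d)$.

Set $a_{ij}=\bar f_{ij}/2$ on the first cell, and prescribe the jumps

$$
\Delta_ka_{ij}=\tfrac12\Delta_k\bar f_{ij}-y^{(k)}_{ij}.
$$

Antisymmetry gives (a). The flow equations give (b). The bound on the flow and (7) give (c). ∎

Let $p(x)=\prod_ef_e(x_e)$ be the density of $P$.

**Lemma 12 (Approximate likelihood).** There are positive bounded functions $W_1,W_2$ and nonnegative functions $Y_1,Y_2$ of $x$ with the following properties, where $W=W_1W_2$ and $a=1,2$.

(a) The product $pW$ is a function of $\mathcal L(x)$.

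(b) $\mathbb E_PY_a+\mathbb E_QY_a\le C\rho$.

(c) $\mathbb E_P[(W_a-1)^2;\,Y_a\le1]\le C\rho$.

(d) $\mathbb E_P[W_a^{\pm4};\,Y_a\le L]\le\exp(CL)$ for all $L\ge1$.

*Proof.* We construct $W_2$ and $Y_2$. The other pair is obtained by exchanging $E_1$ and $E_2$ throughout. For $e=ij\in E_2$, define

$$
\widehat f_e(u)=a_{ij}(c_i(u))+a_{ji}(c_j(u)).
$$

Let $\widetilde f_e$ be $\widehat f_e$ truncated to $[\kappa/2,2/\kappa]$. Put

$$
W_2=\prod_{e\in E_2}\frac{\widetilde f_e(x_e)}{f_e(x_e)}.
$$

Each numerator is determined by $\mathcal L(x)$. This proves (a).

Define

$$
V_e=\int_0^1(\widehat f_e-f_e)^2,\qquad T_e=\int_0^1(\widehat f_e-f_e).
$$

Let $V$ and $T$ be their sums over $E_2$, and let $Y_2=V+T^2$. These quantities depend only on the coordinates in $E_1$. By Lemma 11(a) and (7),

$$
V\le2\bar\rho+4\sum_i\int_0^1\sum_j\{a_{ij}(c_i(u))-a_{ij}(u)\}^2\,du.
$$

Apply (10) to $g_i=(a_{ij})_j$, using Lemma 11(c). This gives $\mathbb EV\le C\rho$ under both laws.

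The flow is needed for $T$. Since $\int f_e=\int\bar f_e$, Lemma 11(a) and (b) give the exact identity

$$
T=\frac1n\sum_i\int_0^1\{B(c_i(u))-B(u)\}\,du.
$$

Apply Jensen's inequality, and then (10) with $g_i=B/\sqrt n$. By (8), under both laws,

$$
\mathbb ET^2\le\frac Cd\sum_k(\Delta_kB)^2\le C\bar\rho.
$$

This proves (b).

Truncation is active only where $|\widehat f_e-f_e|\ge\kappa/2$. Therefore

$$
|\widetilde f_e-f_e|\le|\widehat f_e-f_e|,\qquad
|\widetilde f_e-\widehat f_e|\le\frac2\kappa(\widehat f_e-f_e)^2.
$$

The ratio $\widetilde f_e/f_e$ lies between two positive constants. For $|s|\le4$, Taylor's formula gives

$$
\int_0^1f_e\,(\widetilde f_e/f_e)^s=1+sT_e+O(V_e).
$$

The left side also lies between two positive constants, and $T_e^2\le V_e$. Its logarithm is therefore $sT_e+O(V_e)$. This follows from a second Taylor expansion when $V_e\le1$, and from boundedness when $V_e>1$.

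Under $P$, the coordinates in $E_2$ are independent of each other and of those in $E_1$. Hence

$$
\mathbb E_P\big[W_2^s\mid(x_e)_{e\in E_1}\big]=\exp\{sT+O(V)\}\qquad(|s|\le4). \tag{12}
$$

Taking $s=\pm4$ proves (d). On $\{Y_2\le1\}$, the cases $s=1,2$ show that the conditional mean of $(W_2-1)^2$ is

$$
\exp\{2T+O(V)\}-2\exp\{T+O(V)\}+1\le C(V+T^2).
$$

Together with (b), this proves (c). ∎

$$(\star)$$

*Proof of the upper bound in Theorem 3(a).* The density $q$ of $Q$ is the Lebesgue average of $p$ over the arrays with given local ranks. In particular, $\mathcal L$ has the same law under $P$ and $Q$. By Lemma 12(a),

$$
M:=\mathbb E_P[W\mid\mathcal L]=\frac{pW}q,\qquad
\Lambda:=\frac{dQ}{dP}=\frac WM.
$$

For $L\ge1$, let $\mathcal G_L=\{Y_1\le L,\ Y_2\le L\}$. Lemma 12(b) gives

$$
P(\mathcal G_L^c)+Q(\mathcal G_L^c)\le C\rho/L. \tag{13}
$$

Put $g=\sqrt W\,1_{\mathcal G_1}$. Since $\sqrt W$ lies between $W_1$ and $W_2$,

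$$
(\sqrt W-1)^2\le(W_1-1)^2+(W_2-1)^2.
$$

Thus Lemma 12(c) and (13) give $\mathbb E_P(g-1)^2\le C\rho$.

Now condition on $\mathcal L$, and use the norm of $L^2(P(\cdot\mid\mathcal L))$. Both $1$ and $\sqrt\Lambda$ are unit vectors. For a unit vector $z$ and nonzero $y$, we have $\|z-y/\|y\|\|\le2\|z-y\|$. Comparing both unit vectors with $g/\|g\|$ gives

$$
\|\sqrt\Lambda-1\|\le2\|\sqrt\Lambda-g/\sqrt M\|+2\|g-1\|
=2\,Q(\mathcal G_1^c\mid\mathcal L)^{1/2}+2\|g-1\|.
$$

The inequality is also true when $g=0$. Squaring and averaging over $\mathcal L$ yields

$$
\mathsf h^2(P,Q)\le8\,Q(\mathcal G_1^c)+8\,\mathbb E_P(g-1)^2\le C\rho.\qquad\blacksquare
$$

*Proof of Theorem 3(b).* Fix $L\ge1$. By Lemma 12(d) and the Cauchy–Schwarz inequality, there is a constant $C_1$ such that

$$
\mathbb E_P[W^{\pm2};\mathcal G_L]\le e^{C_1L}. \tag{14}
$$

Put $s=(C_1+1)L$ and $\eta=\rho/L+e^{-L}$. By (13), (14), and Markov's inequality,

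$$
P(W<e^{-s})\le C\eta. \tag{15}
$$

We have $M\,Q(\mathcal G_L\mid\mathcal L)=\mathbb E_P[W1_{\mathcal G_L}\mid\mathcal L]$. Separating the event on which $Q(\mathcal G_L\mid\mathcal L)<1/2$ gives

$$
P(M>e^s)\le2Q(\mathcal G_L^c)+2e^{-s}\,\mathbb E_P[W;\mathcal G_L]\le C\eta.
$$

With (15), this shows that $P(\Lambda<e^{-2s})\le C\eta$.

Since $\mathbb E_P\Lambda=1$, equation (15) also gives

$$
Q(M<e^{-2s})=P(M<e^{-2s})\le P(W<e^{-s})+P(\Lambda>e^s)\le C\eta.
$$

Consequently,

$$
Q(\Lambda>e^{5s})\le C\eta+e^{-5s}\,\mathbb E_P[\Lambda^2;\,\mathcal G_L,\ M\ge e^{-2s}]
\le C\eta+e^{C_1L-s}\le C\eta.
$$

The remaining two tails satisfy $P(\Lambda>e^t)\le e^{-t}$ and $Q(\Lambda<e^{-t})\le e^{-t}$. Taking $t=5s$ proves the claim for $t\ge5(C_1+1)$. For smaller $t$, enlarge $C$.

For any event $\mathcal B$, it follows that $Q(\mathcal B)\le e^tP(\mathcal B)+C(1+\rho)/t$. The same holds with $P$ and $Q$ exchanged. This gives mutual contiguity when $\rho=O(1)$. ∎

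*Proof of Corollary 4.* Applying the same Markov kernel to two laws cannot increase total variation distance, and it preserves contiguity. This gives (a) and (b).

In (c), Algorithm 2 followed by $H^{-1}$ is a kernel that does not depend on the parameter. It reproduces the law of $A$ with uniformly vanishing error. Since $\mathcal L(A^*)=\mathcal L(A)$, the local ranks are exactly sufficient for the family of laws of $A^*$. In the other direction, the lists are a function of $A$. ∎

### A.4 Proofs: lower bounds

*Proof of the lower bound in Theorem 3(a), and of Theorem 3(c).* Let $Q'$ be any law whose density is a function of the local ranks. The windows $J_k$ with $k$ of a given parity are disjoint. Keep the parity that contributes at least half of $\bar\rho$.

Call an edge *free* if its value lies in one of these windows and no adjacent edge has its value in the same window. Let $\mathcal F$ be the $\sigma$-field recording the set of free edges, their windows, and the exact values of all other edges.

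Moving free edges within their windows changes neither this record nor the local ranks. Given $\mathcal F$, the free values are therefore independent under both laws. They are uniform on their windows under $Q'$, and have densities proportional to $f_e$ under $P$.

For one free edge in $J_k$, the squared Hellinger affinity of these two conditional laws is

$$
1-\frac{\operatorname{Var}\sqrt{f_e(\xi)}}{\mathbb Ef_e(\xi)}\le1-\frac{\kappa^2}4v_e(k),
$$

where $\xi$ is uniform on $J_k$. Let $Z$ be the sum of $v_e(k)$ over the free edges and their windows. Conditional affinities multiply. Applying the Cauchy–Schwarz inequality to the two laws on $\mathcal F$ gives

$$
\Big(\int\sqrt{dP\,dQ'}\Big)^2\le\mathbb E_P\exp(-\kappa^2Z/4). \tag{16}
$$

Under $P$, a given edge is free in a given window with probability at least

$$
\frac{2\kappa}d\Big(1-\frac2{\kappa d}\Big)^{2d}\ge\frac cd.
$$

Hence $\mathbb EZ\ge c\bar\rho$.

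Let $Z^{(e)}$ be the value of $Z$ after redrawing $U_e$. At most three terms of $Z$ can be lost: that of $e$, and that of one free edge at each endpoint. Each term is at most $\kappa^{-2}$. A free edge has at most $2d$ adjacent edges, and each is redrawn into its window with probability at most $2/(\kappa d)$. The Efron–Stein inequality therefore gives

$$
\operatorname{Var}Z\le\sum_e\mathbb E(Z-Z^{(e)})_+^2
\le3\kappa^{-2}\sum_e\mathbb E(Z-Z^{(e)})_+\le C\,\mathbb EZ.
$$

By (16) and the Cauchy–Schwarz inequality,

$$
\mathsf h^2(P,Q')\ge\mathbb E\{1-\exp(-\kappa^2Z/4)\}
\ge c\,\mathbb E\frac Z{1+Z}
\ge\frac{c\,(\mathbb EZ)^2}{\mathbb EZ+\mathbb EZ^2}
\ge c\min\{1,\bar\rho\}.
$$

The case $\bar\rho=0$ is trivial.

If $\bar\rho\to\infty$, Chebyshev's inequality shows that $Z\to\infty$ in probability. The affinity in (16) then tends to zero, so $\mathrm{TV}(P,Q')\to1$. ∎

### A.5 Proofs: examples

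Let $\varphi_e$ be the density of $A_e$, and put $\psi_e=(\log\varphi_e)'$ and $h=N^{-1}\sum_e\varphi_e$. With $u=H(x)$,

$$
f_e(u)=\frac{\varphi_e(x)}{h(x)},\qquad
f_e'(u)=\frac{f_e(u)}{h(x)}\Big\{\psi_e(x)-\frac1N\sum_{e'}f_{e'}(u)\psi_{e'}(x)\Big\}. \tag{17}
$$

*Proof of Proposition 6.* Write $\varphi_\theta$ for the density with parameter $\theta$. In both families, direct differentiation shows that for $|\theta|\le b$,

$$
|\nabla_\theta\log\varphi_\theta(x)|\le C,\qquad
|\nabla_\theta\,\partial_x\log\varphi_\theta(x)|\le C\varphi_0(x).
$$

The first bound makes every $\varphi_e$, and hence $h$, comparable to $\varphi_0$. This gives overlap. The second bound, (1), and (17) give

$$
\operatorname{Lip}(f_e)\le C\Big(|\theta_e|+\frac1N\sum_{e'}|\theta_{e'}|\Big).
$$

Now apply (2) and the Cauchy–Schwarz inequality. ∎

*Proof of Proposition 7.* On each of $[0,n^{-3}]$ and $[1-n^{-3},1]$, replace $f_e$ by its average. This preserves (1). It changes $P$ by at most $2Nn^{-3}\le1/n$ in total variation, and hence changes $Q$ by at most $1/n$.

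For $u=H(x)\in[n^{-3},1-n^{-3}]$, we have $|x|\le C\sqrt{\log n}$. At such $x$, the density and both tail probabilities of $A_e$ are within a factor $\exp(Cb\sqrt{\log n})$ of their standard normal counterparts. The modified densities therefore satisfy $|\log f_e|\le Cb\sqrt{\log n}\le C$ everywhere, which gives overlap.

Put $w=\min\{u,1-u\}$. The usual bounds on the normal tail give $h(x)\ge cw\sqrt{\log(1/w)}$ for $w\ge n^{-3}$. Since $\psi_e(x)=\theta_e-x$, equation (17) yields

$$
|f_e'(u)|\le\frac{Cb}{w\sqrt{\log(1/w)}}\qquad(w>n^{-3}).
$$

With $k'=\min\{k,n-k\}$, it follows that

$$
v_e(k)\le\frac{Cb^2}{k'^2\{1+\log(n/k')\}}. \tag{18}
$$

For $k'\ge2$ this is immediate. For $k=1$, integrating the derivative gives

$$
|f_e(u)-f_e(2/n)|\le\frac{Cb\log\{2/(nu)\}}{\sqrt{\log n}}\qquad(n^{-3}<u<2/n).
$$

The mean square of this bound on $J_1$ is $O(b^2/\log n)$. The interval $[0,n^{-3}]$ adds $O(n^{-2}b^2\log n)$. The case $k=n-1$ is symmetric.

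Sum (18), separating $k'\le\sqrt n$ from $k'>\sqrt n$. This gives $\rho\le Cnb^2/\log n$ for the modified densities. Theorem 3 completes the proof. ∎
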